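# Tight Amortized Bounds for Universal Constructions from a Constant Number of Generalized Compare-and-Swap Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized compare-and-swap (GCAS), due to Hadzilacos, Thiessen and Toueg, is compare-and-swap with an arbitrary comparator. We determine the optimal amortized step complexity of deterministic universal constructions that use a constant number of GCAS and fetch-and-increment objects, when objects may hold values of any size and only accesses to them are counted. For point contention $k$, it is $\Theta(k)$ if GCAS returns a Boolean, as originally defined, and $\Theta(\sqrt k)$ if GCAS returns the value it found. The upper bounds use two and four objects, respectively, and are wait-free in the infinite arrival model. The lower bounds hold for arbitrary comparators, even for obstruction-free implementations.

## 1 Introduction

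A *generalized compare-and-swap* (GCAS) object [1] can be read, and can be overwritten on the condition that its value passes a test chosen by the caller. In the original definition, the caller learns only the outcome of the test. We call this *Boolean* GCAS. Hardware compare-and-swap (CAS) instructions commonly return the value that they found, and we call the corresponding version *fetching* GCAS. Both are shown below.

```
GCAS(comparator, O, val1, val2)             executed atomically
    current := O
    if comparator(current, val1) then O := val2
    return comparator(current, val1)        Boolean GCAS
    return current                          fetching GCAS
```

Hadzilacos, Thiessen and Toueg [1] use Boolean GCAS and *fetch-and-increment* (F&I) to build a wait-free universal construction [3] for the infinite arrival model [4]. Processes coordinate through three objects, and each process has one more object in which it receives its responses. An operation takes a number of steps linear in the point contention [2, Theorem 5].

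If the responses are stored with the state of the implemented object, a constant number of objects suffices in total (Corollary 9). This is impossible with reads, writes and CAS, from which even a wait-free counter for $n$ processes needs $\Omega(n)$ objects [5]. Further space lower bounds for CAS under infinite arrivals appear in [6, 7].

In this paper, we ask how fast a universal construction with a constant number of objects can be. We consider deterministic implementations, let objects hold values of any size, and count only accesses to objects. Our bounds on the amortized number of steps per operation, at point contention at most $k$, are as follows.

| | Upper bound | Lower bound for $m$ GCAS and F&I objects |
|---|---|---|
| Boolean GCAS | $O(k)$ with 2 objects (Corollary 9, a variant of [1]) | $\Omega(k/m)$ (Theorem 18) |
| Fetching GCAS | $O(\sqrt k)$ with 4 objects (Theorem 12) | $\Omega(\sqrt k/m)$ (Theorem 18) |

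Thus, with a constant number of the objects of [1], linear step complexity is optimal even in the amortized sense, whatever comparators are used. Returning the old value gives a quadratic improvement, and no more. A successful CAS has no such information to give, because its caller already knows the value that it overwrote.

The $O(\sqrt k)$ construction uses only the comparators $<$, $=$ and $>$. It needs neither F&I nor knowledge of $k$, and it retains the linear worst-case bound of [2]. For one-shot objects shared by $n$ processes, the separation also holds in the worst case: for fixed $\varepsilon>0$, a constant number of fetching GCAS objects gives $O(n^{1/2+\varepsilon})$ steps, while a constant number of Boolean GCAS objects requires $\Omega(n)$.

Sublinear universal constructions are known with other resources. For $n$ processes, $O(\log n)$ steps are possible with a number of large objects that grows at least linearly with $n$ [8, 9, 10]. Constantly many steps are possible with a fetch-and-add object wide enough to give each process its own field [11]. So our lower bounds must depend on $m$, and they cannot extend from F&I to fetch-and-add. Square roots arise for different reasons in a queue built from other nonstandard primitives [12] and in lower bounds that count memory stalls [13].

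The closest lower bounds are the time-space tradeoffs of Fich, Hendler and Shavit [5]. These concern reads, writes and conditional primitives such as CAS, a class that includes neither GCAS nor F&I.

We borrow several techniques. Announcing operations by timestamp comes from [1], and attempting a CAS twice so that some recent attempt succeeds is used in [8]. Keeping the largest of the values written to an object is the priority update of [14]. Swap is used to gather operations in blocking combining algorithms [15]. Scheduling in rounds and erasing unnoticed processes are standard in lower bounds [5, 9, 16].

To our knowledge, three ingredients are new: the analysis of how requests spread through one swap object (Lemma 11), a schedule that works for arbitrary comparators (Lemma 17), and the treatment of F&I (Lemmas 14 and 16).

## 2 Model Sketch

We use the model of [1]. Possibly infinitely many asynchronous processes with distinct identifiers communicate through atomic base objects, and any process may crash. Each base object is a GCAS object or an F&I object, and both kinds can be read. Taking a comparator that is always true turns Boolean GCAS into a write and fetching GCAS into a swap. A GCAS *succeeds* on a value if its comparison with that value is true, and *fails* on it otherwise.

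A *history* of an implementation is a sequence of invocation steps, response steps and *low-level steps*. A low-level step is one operation on one base object. Implementations are deterministic: the next step of a pending operation is determined by the identity of its owner and the owner's earlier steps and their results. We say that the operation is *poised* to take that step. An implementation *uses $m$ objects* if all its low-level steps, in all histories, access a fixed set of $m$ base objects.

All implementations are required to be linearizable [17]. An implementation is *wait-free* if no operation takes infinitely many steps. It is *obstruction-free* if, after any finite history, a pending operation returns when its owner runs alone for long enough. A *universal construction* implements any type $\mathcal T$, given a local procedure $apply_{\mathcal T}$ that maps an operation and a state to a new state and a response.

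The *point contention* at a given time is the number of operations pending at that time.

**Definition 1.** The *amortized step complexity at contention $k$* is the supremum of the number of low-level steps divided by the number of invocations, over all nonempty finite histories whose point contention never exceeds $k$.

## 3 A Universal Construction From Four GCAS Objects

Algorithm 1 represents each operation by a unique *request*, consisting of its owner, a sequence number and the operation to be applied. It uses four objects:

1. $S$ (*state*) holds the state of the implemented object and the responses to the requests applied so far.
2. $A$ (*announce*) holds at most one request, and gives priority to small timestamps.
3. $X$ (*exchange*) holds a set of requests. Processes learn of each other's requests by swapping sets with it.
4. $B$ (*batch*) holds a set of requests. It gives priority to the set that promises the largest total number of applied requests.

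Only $X$ needs to be a fetching GCAS object. The comparators $<$ and $>$ compare the *key* fields. We write $\mathrm{Swap}(X,K)$ for $\mathrm{GCAS}(<,X,(1,-),(0,K))$, which always succeeds, and we regard its result as the set that it overwrote.

```
Shared objects:
  A, B, X: fields (key, requests), initially (0, ∅).
  S: fields (version, state, responses), initially
     (0, the initial state of the type, the empty table).
  For a value s of S, done(s) is the set of requests in the table s.responses.

Code for process p (lower-case variables, K and U are local to each call):

procedure DoOp(o)
 1   ρ := (p, next sequence number of p, o);  K := {ρ}
 2   t := S.version                                  get a timestamp
 3   Help()                                          move the version past t
 4   loop
 5       K := K ∪ Swap(X, K)                         exchange requests
 6       s := S
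 7       if ρ ∈ done(s) then return s.responses[ρ]
 8       K := K \ done(s);  b := |done(s)| + |K|
 9       GCAS(<, B, (b, –), (b, K))                  offer K as a batch
10       a := A
11       if a.requests ⊆ done(s) then GCAS(=, A, a, (t, {ρ}))
12       GCAS(>, A, (t, –), (t, {ρ}))                announce ρ
13       Help();  Help()

procedure Help()
14   s := S
15   U := (A.requests ∪ B.requests) \ done(s)        two reads
16   compute s' from s: apply the requests in U to the state one at a time,
         record their responses, and add 1 to the version (even if U = ∅)
17   GCAS(=, S, s, s')
```

**Algorithm 1.** A universal construction with amortized step complexity $O(\sqrt k)$.

In each iteration, a process does the following.

1. It leaves the requests it knows in $X$, and picks up those left by the previous visitor (line 5).
2. It returns if its request has been applied. Otherwise it forgets the applied requests and offers the rest to $B$ (lines 6–9).
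3. It tries to announce its request, as in [1], by displacing an applied request or one with a larger timestamp (lines 10–12).
4. It tries twice to apply the contents of $A$ and $B$ (line 13).

The third item gives wait-freedom, and the first two give the amortized bound. Roughly speaking, a process knows about $r$ requests after $r$ swaps. Because of $B$, at least $d$ requests are applied during an iteration of a process that knows $d$ unapplied ones. So about $r^2$ requests are applied during $r$ iterations, and $k$ requests should take about $\sqrt k$ iterations.

This reasoning fails for an individual process, since everything it learns may be applied before it can be offered. Section 7 shows that the conclusion nevertheless holds on average.

## 4 Definitions and Basic Facts

Fix a history of Algorithm 1. We identify each operation with its request, and we call an execution of line 5 a *swap*. The *timestamp* of an operation is the value it reads on line 2.

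**Definition 2.** An operation is *done* at time $T$ if it belongs to $done(s)$, where $s$ is the value of $S$ at $T$. We write $N(T)$ for the number of operations done at $T$.

The object $S$ changes only on line 17, where the new value replaces the very value from which it was computed. A request appears in a variable or object only after it has been invoked. Hence:

**Observation 3.**

- Each change of $S$ increases its version by one, and $S$ changes at least once during each complete call of Help.
- An operation that is done stays done, and its recorded response never changes.
- An operation becomes done only after its invocation, and returns only after it is done.

The *rank* of an operation is its position $1,2,\dots$ in the order in which operations become done. Operations that become done together are ordered as they were applied on line 16. Thus an operation is done at $T$ exactly when its rank is at most $N(T)$.

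Lines 8 and 9 give the following.

**Observation 4.** The key of $B$ never decreases. Whenever $B$ holds $(b,K)$, at least $b-|K|$ operations outside $K$ are done.

**Lemma 5.** Suppose a process executes all of line 13 during an interval $J$. Then $J$ contains an entire call of Help, by some process, whose GCAS succeeds. Consequently, there are times $T_A,T_B\in J$ such that the requests in $A$ at $T_A$ and those in $B$ at $T_B$ are all done at the end of $J$.

*Proof.* If either of the process's own two calls succeeds, take that call. Otherwise $S$ changes during each of them. Consider a call that changes $S$ during the second one. The value it replaces was written no earlier than the change during the first one. Values of $S$ never repeat, so this call executed line 14 within $J$.

In either case, let $T_A$ and $T_B$ be the times of the successful call's two reads on line 15. ∎ (Lemma 5)

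**Lemma 6.** The set that an operation writes in a swap contains that operation. If an operation makes consecutive swaps at times $T<T'$ and writes the set $W$ at $T'$, then $N(T')\ge N(T)+|W|$.

*Proof.* The request $\rho$ is put in $K$ on line 1, and the test on line 7 ensures that line 8 never removes it.

Between $T$ and $T'$ the operation executes lines 6–13, and $K=W$ after line 8. So it computes $b\ge N(T)+|W|$, and from line 9 onwards the key of $B$ is at least $b$. By Lemma 5, $B$ holds some $(b',K')$ with $b'\ge b$ during line 13 such that all of $K'$ is done by $T'$. By Observation 4, $N(T')\ge b'$. ∎ (Lemma 6)

## 5 Proof of Wait-Freedom

The argument in this section adapts the priority argument of [1, 2].

**Theorem 7.** Algorithm 1 is wait-free. An operation takes $O(c)$ steps, where $c$ is the point contention when it finishes line 3.

*Proof.* Let an operation $o$ with timestamp $t$ finish line 3 at time $T_0$. From $T_0$ onwards the version of $S$ exceeds $t$. So every operation with timestamp at most $t$ was invoked before $T_0$. Call such an operation *senior* if it is pending at $T_0$. There are at most $c$ seniors, and $o$ is one of them.

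An *event* occurs when a senior becomes done, or when a senior that is already done executes a successful GCAS on $A$. An operation that is done returns after its next execution of line 6, so it executes lines 11 and 12 at most once more each. Hence there are at most $3c$ events.

**Claim 7.1.** An event occurs during every interval $J$ in which $o$ executes lines 6–13 of one iteration.

*Proof.* Suppose not, and let $s$ be the value that $o$ reads on line 6. Throughout $J$, a senior is done exactly when it belongs to $done(s)$.

Call a value of $A$ *good* if its key is at most $t$ and it contains a request outside $done(s)$. Such a request was invoked before $T_0$ and was not done at $T_0$. It is therefore senior, and it is not done at any time in $J$. We establish three facts.

(i) *Every value with key at most $t$ that is written to $A$ during $J$ is good.* Its writer has timestamp at most $t$ and takes a step after $T_0$, so it is senior. It is not done, since the write is not an event.

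(ii) *Once $A$ is good during $J$, it remains good until the end of $J$.* Line 11 replaces only values whose requests are done. Line 12 replaces a value only by one with a smaller key, which is good by (i).

(iii) *$A$ is good immediately after $o$ executes line 12.* Suppose not. By (i) and (ii), $o$ succeeded on neither line 11 nor line 12. Hence on line 12 it found a value $u$ that has key at most $t$ and is not good. This means that $u.requests\subseteq done(s)$. By (i), $u$ was not written during $J$, so $A$ held $u$ from the start of $J$ until line 12. But then $o$ read $u$ on line 10 and succeeded on line 11, a contradiction.

By (ii) and (iii), $A$ is good throughout $o$'s execution of line 13. By Lemma 5, the request of a good value is done at the end of $J$, a contradiction. ∎ (Claim 7.1)

So $o$ completes line 13 at most $3c$ times. It takes 5 low-level steps before the loop and at most 14 in each iteration. ∎ (Theorem 7)

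## 6 Proof of Linearizability

**Theorem 8.** Algorithm 1 is linearizable with respect to $\mathcal T$.

*Proof.* Complete each pending operation that is ever done with its recorded response, and discard the other pending operations. Linearize each remaining operation when it becomes done, breaking ties by rank. By Observation 3, this point lies between its invocation and its response.

By induction on the changes of $S$, the state and responses in $S$ result from applying the done operations, in order of rank, to the initial state. Each operation that returns on line 7 returns its recorded response. So the linearization conforms to $\mathcal T$. ∎ (Theorem 8)

The proofs of Theorems 7 and 8 use no property of $X$ or $B$. They remain valid if we delete these objects, lines 5, 8 and 9, and the read of $B$ on line 15. What remains is essentially the construction of [1], with its clock and response objects merged into $S$.

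**Corollary 9.** There is a wait-free universal construction from two Boolean GCAS objects in which every operation takes $O(k)$ steps when the point contention is at most $k$.

## 7 Proof of the Amortized Bound

We first prove a combinatorial lemma about a sequence of swaps. Its marked agents will be the operations that do not become done during a given period, and that are therefore not forgotten by anyone during that period.

**Definition 10.** A *relay* is a nonempty finite sequence of *calls* $1,2,\dots$, divided into $R$ consecutive *rounds*. Call $i$ is made by an agent $q_i$ and carries a finite subset $W_i$ of a fixed set $V$ of *marked* agents. With $W_0=\emptyset$, the following must hold.

- (R1) No agent makes two calls in one round.
- (R2) If $q_i\in V$, then $q_i\in W_i$.
- (R3) If $i<j$ and $q_i=q_j$, then $W_j\supseteq W_i\cup W_{i-1}$.

The point of the next lemma is that its bound does not depend on $|V|$.

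**Lemma 11.** Consider a relay with $R$ rounds. Let $Z$ be the set of unmarked agents that make calls, let $C\subseteq V$ be finite, and let $D>0$. Say that call $i$ is *small* if $q_i\in C$ and $|W_i|\le D$. Then the number of small calls is at most
$$D\,(2R+5|C|+5|Z|).$$

*Proof.* We may assume that every $p\in C$ makes a small call, since removing the other agents from $C$ only lowers the bound. Let $K_p$ be the set carried by the last small call of $p$, so $|K_p|\le D$. Define
$$\Gamma(W)=\{p\in C: W\subseteq K_p\},\qquad \Gamma_i=\Gamma(W_i),\qquad h=|C|+|Z|.$$
We use four facts. The first three follow from (R2) and (R3), and the fourth by double counting.

1. If call $i$ is small, then $q_i\in W_i$ and $q_i\in\Gamma_i$.
2. If $i<j$ and $q_i=q_j$, then $\Gamma_j\subseteq\Gamma_i\cap\Gamma_{i-1}$.
3. If $q_i\in V$, then $\Gamma_i\subseteq\Gamma(\{q_i\})$.
4. $\sum_{q\in V}|\Gamma(\{q\})|=\sum_{p\in C}|K_p|\le D|C|$.

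Say that call $i$ is *high* if $|\Gamma_i|>D$, and *low* otherwise. A high call has $|W_i|\le D$, because $W_i$ is contained in some $K_p$. Cut the relay between rounds, and between any two adjacent calls of which one is high and the other low. Call the pieces *segments*.

**Claim 11.1.** At most $h$ agents make high calls, and there are at most $2R+2h$ segments.

*Proof.* By Facts 3 and 4, at most $|C|$ marked agents make high calls. This gives the first statement.

If call $i-1$ is low and call $i$ is high, then by Fact 2 the agent $q_i$ makes no later high call. So there are at most $h$ changes from low to high, and hence at most $h+1$ changes from high to low. The number of segments is at most $R+2h+1\le 2R+2h$. ∎ (Claim 11.1)

In a high segment we follow the agent of a small call forwards through the sets $W_i$. In a low segment we follow it backwards through the sets $\Gamma_i$.

**Claim 11.2.** If there are $e$ high segments, they contain at most $De+2Dh$ small calls.

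*Proof.* Let $p$ make a small call in a high segment. By Fact 1, this call carries $p$. So either the last call of the segment carries $p$, or $p\in W_{u-1}\setminus W_u$ for two adjacent calls $u-1,u$ of the segment. By (R1), the small calls of a segment have distinct agents. Their total number over all high segments is therefore at most
$$De+\sum_u|W_{u-1}\setminus W_u|,$$
where $u$ ranges over the high calls that are not first in their segment.

Consider the terms in which $q_u$ is a fixed agent. By (R3), each set $W_{u-1}\setminus W_u$ is contained in the sets carried by all later calls of this agent. So these sets are pairwise disjoint. Moreover, if $v$ is the last such $u$, they all lie in $W_v\cup W_{v-1}$. Calls $v$ and $v-1$ are high, so this union has at most $2D$ elements. By Claim 11.1, at most $h$ agents contribute. ∎ (Claim 11.2)

**Claim 11.3.** If there are $e'$ low segments, they contain at most $De'+Dh$ small calls.

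*Proof.* Let $p$ make a small call $i$ in a low segment. By Fact 1, $p\in\Gamma_i$. So either $p\in\Gamma_f$ for the first call $f$ of the segment, or $p\in\Gamma_u\setminus\Gamma_{u-1}$ for two adjacent calls of the segment. By (R1), the total number of these small calls is at most
$$De'+\sum_u|\Gamma_u\setminus\Gamma_{u-1}|,$$
where $u$ ranges over the low calls that are not first in their segment.

Consider the terms in which $q_u$ is a fixed agent $q$. By Fact 2, the sets $\Gamma_u\setminus\Gamma_{u-1}$ are pairwise disjoint, and they all lie in $\Gamma_v$, where $v$ is the first such $u$. If $q\in Z$, they contribute at most $D$, since $v$ is low. If $q\in V$, they contribute at most $|\Gamma(\{q\})|$ by Fact 3. By Fact 4, the sum is at most $D|Z|+D|C|$. ∎ (Claim 11.3)

The three claims bound the number of small calls by $D(2R+2h)+3Dh$. ∎ (Lemma 11)

**Theorem 12.** A finite history of Algorithm 1 with $n$ invocations and point contention at most $k$ contains at most $90\,n\sqrt k$ swaps. Hence the amortized step complexity of Algorithm 1 is $O(\sqrt k)$.

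*Proof.* By Theorem 7, we may extend the history without new invocations until all operations have returned. Their ranks are then $1,\dots,n$.

The *distance* of a swap made by $o$ at time $T$ is $\mathrm{rank}(o)-N(T)$. If the distance is not positive, then $o$ is done and this is its last swap. There are at most $n$ such swaps. The *scale* of any other swap is the largest power of two that exceeds neither its distance nor $k$.

**Claim 12.1.** For each power of two $x\le k$, there are at most $26\,n\sqrt x$ swaps of scale $x$.

*Proof.* For $a=0,x,2x,\dots$, let *window* $a$ consist of all swaps made at times $T$ with $a\le N(T)<a+x$. Since $N$ never decreases, these are consecutive accesses to $X$. For a given window, let

- $V$ be the set of operations of rank at least $a+x$;
- $C$ be the set of operations that make a swap of scale $x$ in the window;
- $Z$ be the set of operations outside $V$ that make a swap in the window.

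Then $C\subseteq V$, and no member of $V$ is done during the window. We consider only windows with $C\ne\emptyset$. These have $a+x\le n$, so there are at most $n/x$ of them.

We first show that $|C|\le 2x$. There are two cases.

**Case 1.** $2x\le k$. A swap of scale $x$ then has distance less than $2x$. So all ranks in $C$ lie in $[a+x,a+3x)$.

**Case 2.** $2x>k$. All members of $C$ are pending at the last swap of the window, so $|C|\le k$.

Next we bound $Z$. Fewer than $x$ of its members have rank greater than $a$. Every other member is already done when it swaps in the window, so it makes its last swap there. Summing over the windows considered gives $\sum|Z|\le 2n$.

Now regard a window as a relay with marked set $V$. Let $W_i$ be the intersection of $V$ with the set written by the $i$th swap of the window. Let each round consist of the swaps made at one value of $N$, so $R\le x$. Lemma 6 gives (R1) and (R2). For (R3), the local set $K$ of $q_i$ contains $W_i\cup W_{i-1}$ after swap $i$. Between two of its swaps in the window, line 8 removes only done operations, and these are not in $V$.

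By Lemma 11 with $D=\sqrt x$, the members of $C$ make at most $\sqrt x\,(12x+5|Z|)$ swaps in the window with $|W_i|\le\sqrt x$.

It remains to count their swaps with $|W_i|>\sqrt x$. By Lemma 6, the sets that one operation writes in the window, excluding its first, have total size less than $x$. So each member of $C$ makes at most $1+\sqrt x\le2\sqrt x$ such swaps, for a total of at most $4x\sqrt x$.

Thus the window contains at most $\sqrt x\,(16x+5|Z|)$ swaps of scale $x$. The sum over the windows is at most $\sqrt x\,(16n+10n)$. ∎ (Claim 12.1)

Summing over the scales, the number of swaps is at most
$$n+\frac{26\,n\sqrt k}{1-2^{-1/2}}\le 90\,n\sqrt k.$$
Each iteration begins with a swap and has at most 14 low-level steps. Each operation takes 5 further low-level steps. ∎ (Theorem 12)

An implementation is *one-shot* if it is required to work only when each process invokes at most one operation. In this setting Theorem 12 yields a worst-case bound.

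**Corollary 13.** For all positive integers $n$ and $\ell$, there is a one-shot wait-free universal construction for $n$ processes from $4\ell+1$ fetching GCAS objects in which every operation takes $O(\ell\,n^{1/2+1/\ell})$ steps.

*Proof.* Take $\ell$ copies of Algorithm 1, whose states and responses will be ignored, and one more object $S^*$ of the same form as $S$. Let $M=\lfloor90\,n^{1/2+1/\ell}\rfloor+1$. A process submits its request to copies $1,2,\dots$ in turn until one of them returns. It abandons a copy after $M$ iterations, which that copy cannot distinguish from a crash.

Suppose $n_i>0$ processes enter copy $i$. By Theorem 12 they make at most $90\,n_i\sqrt n$ swaps there, so fewer than $n_i\,n^{-1/\ell}$ of them abandon it. Since $n_1\le n$, nobody abandons copy $\ell$.

After a copy returns, the process twice calls a version of Help that operates on $S^*$. In this version, line 15 reads the state objects of all $\ell$ copies and collects the requests that are done in some copy but not in the value read from $S^*$. By the proof of Lemma 5, a successful call lies within these two calls. So the request is now done in $S^*$, and the process reads its response there. Linearizability follows as in Theorem 8. ∎ (Corollary 13)

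## 8 Proof of the Lower Bounds

A universal construction must implement the *grow-only set*. This type is initially empty, $add(x)$ inserts the integer $x$ and returns an acknowledgement, and $get()$ returns the set.

Fix an obstruction-free implementation of this type that uses $m$ objects. Fix also a set $P$ of $k$ processes and one further process $z$. An *add-history* is a finite history in which only processes in $P$ take steps, and all operations are $add$ operations with distinct arguments.

An $add$ cannot return while it could be erased without changing the memory. An F&I always changes the memory, but it does not record who applied it. We therefore begin by setting aside operations whose F&I steps can stand in for erased ones.

**Lemma 14.** For every integer $\tau\ge1$ there is an add-history $I_0$, whose pending operations we call *reserves*, with the following properties.

(a) Every reserve is poised to apply F&I, and at most $\tau$ reserves are poised on each object.

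(b) Suppose an add-history extends $I_0$ without further steps of the reserves, and contains an F&I on an object $F$ after $I_0$. Then exactly $\tau$ reserves are poised on $F$.

*Proof.* The empty history satisfies (a). Among the add-histories that satisfy (a), choose $I_0$ with the most pending operations.

Suppose (b) fails. Cut the extension just before the F&I in question, and let $o$ be the operation poised to apply it. Run each pending operation other than $o$ and the reserves alone until it returns. The result satisfies (a) and has one more pending operation than $I_0$, a contradiction. ∎ (Lemma 14)

Given $\tau$ and $I_0$, a *continuation* is an add-history $I_0\sigma$ in which the reserves take no step in $\sigma$.

**Definition 15.** Let $I=I_0\sigma$ be a continuation, and let $H$ be a set of pending operations invoked in $\sigma$. Delete the steps of $H$ from $\sigma$, including their invocations. In place of each deleted F&I put a *tick*, which is an increment of the same object that belongs to no process. Replay the resulting sequence after $I_0$, using the same base-object operations with the same arguments. We say that $H$ is *erasable* in $I$ if

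- the replay leaves every base object with the same value as $I$ does, and
- every remaining step has the same result as in $I$, except possibly steps that are the last step of their process in $I$.

An operation whose step has a different result is a *witness* of $H$.

**Lemma 16.** Suppose $H$ is erasable in a continuation $I$, and its operations have taken at most $\tau$ low-level steps in total. Then every operation in $H$ is poised to take a low-level step.

*Proof.* By Lemma 14(b), we can replace the ticks in the replay by the F&I steps of distinct reserves. Let $I'$ be $I_0$ followed by the resulting sequence. Each reserve takes at most the one step that it was poised to take. Any other process that obtains a result different from the one in $I$ takes no further step. So $I'$ is a history of the implementation, and it leaves the base objects with the same values as $I$.

Suppose that some $add(x)$ in $H$ is poised to return after $I$. Let it return, and then let $z$ execute $get()$ alone. By linearizability, the result contains $x$. Running alone after $I'$, the process $z$ obtains the same result. But $add(x)$ is never invoked in $I'$, a contradiction. ∎ (Lemma 16)

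The next lemma lets many sets of operations access a GCAS object so that all but two of the sets can still be erased, one at a time. It assumes nothing about the comparators.

**Lemma 17.** Let finitely many disjoint sets of operations be poised to access the same GCAS object $O$. We can order their next steps, declare at most two of the sets *exposed*, and choose at most one operation in each set as its *head*, so that the following holds.

Every head executes a successful GCAS. If the steps of any one unexposed set are deleted, then the final value of $O$ is unchanged, every remaining head still succeeds, and every other remaining step finds the same value in $O$ as before.

*Proof.* Let $w_{-1}=w_0$ be the current value of $O$. We build sequences $\sigma_1,\sigma_2,\dots$, each consisting of the steps of one set, and we let $w_i$ be the value of $O$ after $\sigma_1\cdots\sigma_i$.

Suppose $\sigma_1,\dots,\sigma_j$ have been built, where $j\ge0$. If some unused set contains an operation whose next step is a GCAS that succeeds on *both* $w_j$ and $w_{j-1}$, make this operation the head of its set. Let $\sigma_{j+1}$ be its step, followed by the other steps of the set in any order. If there is no such set, stop.

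When we stop, every step of an unused set is a read, or a GCAS that fails on $w_{j-1}$ or on $w_j$. If $j=0$, none of these steps changes $O$, so any order works and no set is exposed.

Otherwise, start from $\sigma_1\cdots\sigma_j$. Insert the unused GCAS steps that fail on $w_{j-1}$ immediately before $\sigma_j$, and append all other unused steps after $\sigma_j$. None of these added steps changes $O$. Expose the set of $\sigma_j$ and, if $j\ge2$, the set of $\sigma_{j-1}$.

Deleting an unused set affects no other step. Any other unexposed set is the set of some $\sigma_i$ with $i\le j-2$. The step that follows $\sigma_i$ is that of the head of $\sigma_{i+1}$. After the deletion, this head finds $w_{i-1}$ instead of $w_i$. It was chosen to succeed on both, so it writes the same value, and all later steps are unaffected. ∎ (Lemma 17)

**Theorem 18.** Consider a deterministic, linearizable, obstruction-free implementation of the grow-only set for at least $k+1$ processes. Suppose it uses $m$ objects, each an F&I object or a GCAS object with arbitrary values and comparators.

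(a) If the GCAS objects are Boolean, its amortized step complexity at contention $k$ is at least $r/2$, where $r=\lfloor k/(5m)\rfloor$.

(b) If the GCAS objects may be fetching, its amortized step complexity at contention $k$ is at least $r/4$, where $r=\lfloor\sqrt k/(4m)\rfloor$.

In each case, some operation takes at least $r$ low-level steps. If there are no F&I objects, these statements also hold for one-shot implementations.

*Proof.* We may assume $r\ge1$. Let $L=1$ in case (a), and $L=2mr$ in case (b). Put $g=4mr$ and $\tau=Lr$, and take $I_0$ from Lemma 14. There are at most $m\tau$ reserves, and in both cases
$$gL+m\tau=5mrL\le k.$$

We describe a *phase*, which starts from a continuation in which only the reserves are pending. By the inequality above, at least $gL$ processes of $P$ are idle. Let $gL$ of them invoke $add$ operations with new arguments, and divide these operations into $g$ *groups* of size $L$.

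The phase continues for $r$ rounds. Initially every group is *live* and no operation is *frozen*. Only the unfrozen operations of live groups take steps in a round.

**Claim 18.1.** The rounds can be scheduled so that, for $0\le j\le r$, the following hold after $j$ rounds.

1. At least $g-2mj$ groups are live.
2. Each live group is erasable, and all its witnesses are frozen.
3. In each live group, every unfrozen operation has taken exactly $j$ low-level steps, and every frozen one at most $j$.
4. In case (a), no operation is frozen. In case (b), each group has at most $mj$ frozen operations.

*Proof.* For $j=0$ the groups have taken only invocation steps, so the claim holds. Assume that it holds for some $j<r$. Each live group has taken at most $Lj\le\tau$ low-level steps. By Lemma 16, each of its unfrozen operations is poised to access a base object.

In the next round, each of these operations takes that one step. We schedule the steps object by object. On an F&I object, we use any order. On a GCAS object, we apply Lemma 17, with one set for each live group that has unfrozen operations poised on the object at the start of the round.

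At the end of the round, every group that was exposed on some object ceases to be live. In case (b), we also freeze all heads. There are at most two exposed groups per object, and at most one head per group and object. This gives items 1, 3 and 4.

For item 2, let $H$ be a group that is still live. By the induction hypothesis, the replay without $H$ reaches the start of the round with the same values in all objects. The earlier witnesses of $H$ are frozen, so they take no step in this round.

On an F&I object, the ticks preserve the final value and the results of all remaining steps. On a GCAS object, Lemma 17 preserves the final value and the results of all remaining steps other than those of heads. In case (a), a head still succeeds, so its Boolean result is unchanged as well. In case (b), a head may obtain a different result, but this is its last step and it is now frozen. Hence $H$ is erasable and all its witnesses are frozen. ∎ (Claim 18.1)

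After $r$ rounds, at least half of the groups are live. In case (b), at least half of the operations in each live group are unfrozen. So at least $gL/2$ operations in case (a), and at least $gL/4$ in case (b), have taken $r$ low-level steps.

We end the phase by running each of its $gL$ operations alone until it returns. This gives a continuation in which only the reserves are pending, so the phase can be repeated any number of times. The point contention never exceeds $|P|=k$. As the number of phases grows, the contribution of $I_0$ to the ratio in Definition 1 vanishes. This proves (a) and (b).

If there are no F&I objects, we can take $I_0$ to be empty and use a single phase. Then every process, including $z$, invokes at most one operation in every history considered. ∎ (Theorem 18)

Part (a) remains true if a *failed* GCAS returns the value that it found, because in Lemma 17 only heads can find a different value. In particular, it covers CAS objects that return their old value. The improvement in Theorem 12 therefore depends on the result of a *successful* GCAS.

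Combining Corollary 9 with Theorems 7, 8, 12 and 18 gives our main result.

**Corollary 19.** Fix $m\ge4$. Among deterministic wait-free universal constructions for the infinite arrival model that use at most $m$ GCAS and F&I objects of unbounded size, the optimal amortized step complexity at contention $k$ is $\Theta(k)$ with Boolean GCAS and $\Theta(\sqrt k)$ with fetching GCAS.

## 9 Conclusion

We determined the amortized cost of deterministic universal constructions from a constant number of GCAS and F&I objects of unbounded size. In this setting, neither arbitrary comparators nor F&I improves asymptotically on the comparators $<$, $=$ and $>$. Returning the overwritten value reduces the cost from $\Theta(k)$ to $\Theta(\sqrt k)$.

Algorithm 1 stores sets and tables, whereas each object in [1] has at most four fields. Each of our four objects could instead hold an integer and a pointer to an immutable record. Theorem 12 would then bound the accesses to these four objects, but not the work of reading and building the records.

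Two questions remain open. The first is the *worst-case* step complexity of long-lived universal constructions from a constant number of fetching GCAS objects, which our results place between $\Omega(\sqrt k)$ and $O(k)$. The second is the exact dependence on $m$ when the number of objects grows with $k$.
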